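# A Short Proof of the Minimax Regret Bound for Unbounded Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Drmota, Jacquet, Wu and Szpankowski stated that logistic experts with unrestricted weights in $\mathbb R^d$ have fixed design minimax regret $(d-1)\log\frac{T-1}{d-1}+O(1)$ when the $T$ features are uniform on the unit sphere. We give a short, elementary proof. Label sequences are sorted into shells by the norm of their maximum likelihood weight, and one scalar inequality shows that, for fixed $d$, the $k$-th shell contributes $O((T/k)^{d-1})$ to the expected Shtarkov sum. The proof works for all $T\ge d\ge3$, both on average and with probability $1-1/T$. Its remainder is at most an absolute constant times $d$, which is the best possible order. The condition $d\ge3$ is necessary: for $d=2$ we show that the average regret is $\log T+\log\log T+O(1)$. We also include a short proof of the companion bound for monotone experts.**

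## I. Introduction

In online prediction under logarithmic loss, a learner assigns probabilities to binary labels $y_1,\dots,y_T$, one at a time. It competes with experts that give the label $+1$ probability $p(\langle\mathbf w,\mathbf x_t\rangle)$, where $\mathbf x_t\in\mathbb R^d$ is a feature vector and $\mathbf w\in\mathbb R^d$ is a weight. When the features are known in advance, the smallest excess loss that the learner can guarantee is the *fixed design minimax regret* $r_T^*$.

Drmota, Jacquet, Wu and Szpankowski [5] studied this quantity with no constraint on $\mathbf w$. Their main theorem [5, Theorem 1] concerns the logistic function and independent features uniform on the unit sphere. It asserts that

$$r_T^*=(d-1)\log\frac{T-1}{d-1}+O(1)\tag{1}$$

with high probability and on average. The lower bound comes from counting the label sequences that a hyperplane can split. The difficulty lies in the upper bound.

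*a) Our Contribution:* The argument in [5] groups label sequences by their Hamming distance from a splittable one. It uses Mellin asymptotics, a sketched concentration estimate that must hold for all weights simultaneously, approximations of multiple integrals, and a generating function.

We group the sequences by the norm of their best weight, cutting at radii proportional to $T/k^2$. After this choice, Taylor's formula and Jensen's inequality reduce the upper bound to the convergence of $\sum_k k^{-(d-1)}$. The outermost shell is unbounded, but it obeys the same estimate as the others. No asymptotic expansion or uniform concentration is needed.

The proof also determines the range of validity of (1), which [5] leaves unspecified. Theorem 1 gives (1) for every $d\ge3$, with a remainder at most $Cd$, and this dependence on $d$ is unavoidable. For $d=2$ the series diverges, and Theorem 3 shows that (1) is false. Theorem 2 recovers the other result of [5] on unrestricted weights, the bound $2d\log T+1$ for monotone $p$. We do not consider weights confined to a finite ball.

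*b) Related Work:* The later paper [7] obtains $(1+o(1))d\log(T/d)$ for the logistic class. Fourier analysis of a regularized Shtarkov sum, begun in [6] and extended in [4], determines the regret up to $O(\log\log T)$ for features uniform in a ball and $\|\mathbf w\|=O(T/\log^{4.5}T)$. For arbitrary features, norm-free bounds appear in [12], and Chardon, Pathak and Zhivotovskiy [2] prove the bound $d\log(eT/d)$ using hyperplane arrangements. These results do not give (1). Theorem 2 is the bound of [2] stated for any monotone $p$, and we claim no novelty for it.

Our tools are classical. Localizing the maximum likelihood estimate, and writing a likelihood ratio at that estimate as a divergence, are standard in universal coding [8], [13]. Averaging over a perturbed comparator is used in [10]. The shape of our shells reflects the known orders of the logistic Fisher information, $\|\mathbf w\|^{-3}$ along $\mathbf w$ and $\|\mathbf w\|^{-1}$ across it [1], [4]. The lower bound for $d=2$ uses Hellinger affinities in the spirit of [9], and an extra logarithm in that dimension already appears for the regularized sum in [4, Proposition 4]. What we add is the shell estimate (9), which covers weights of every size.

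## II. Problem Formulation

Fix a function $p:\mathbb R\to[0,1]$ and features $\mathbf x^T=(\mathbf x_1,\dots,\mathbf x_T)$. Let $P(\cdot\,|\mathbf w)$ be the law on $\{-1,1\}^T$ under which the labels are independent and $y_t=1$ with probability $p(\langle\mathbf w,\mathbf x_t\rangle)$. Put $P^*(y^T)=\sup_{\mathbf w\in\mathbb R^d}P(y^T|\mathbf w)$. A learner corresponds to a probability distribution $Q$ on $\{-1,1\}^T$, and

$$r_T^*(\mathbf x^T):=\inf_Q\max_{y^T}\log\frac{P^*(y^T)}{Q(y^T)}=\log S_T,\qquad S_T:=\sum_{y^T}P^*(y^T).$$

This is Shtarkov's identity [14], and the infimum is attained at $Q=P^*/S_T$. For random features we write $\bar r_T^*=\mathbf E\,r_T^*(\mathbf x^T)$.

Logarithms are natural and norms are Euclidean. The letters $C,c$ denote positive absolute constants that may change from line to line. For $T\ge d\ge2$ we abbreviate

$$M=\Big(\frac{T-1}{d-1}\Big)^{d-1}\ge\Big(\frac Td\Big)^{d-1}.$$

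We use two standard facts about uniform distributions. First, if $\mathbf x$ is uniform on the unit sphere of $\mathbb R^d$ and $d\ge2$, then

$$\mathbf E\,e^{-|\langle\mathbf v,\mathbf x\rangle|/2}\le\min\Big\{1,\frac{4\sqrt d}{\|\mathbf v\|}\Big\}\le\frac{5\sqrt d}{\sqrt d+\|\mathbf v\|}.\tag{2}$$

For $d\ge3$ this holds because a coordinate of $\mathbf x$ has density at most $\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d-1}2))\le\sqrt d$. For $d=2$ it follows from $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$.

Second, if $\boldsymbol\xi$ is uniform in the centered ball of radius $\sqrt d$ and $\|\mathbf x\|=1$, then

$$\mathbf E\cosh\frac{\langle\boldsymbol\xi,\mathbf x\rangle}{k}\le e^{1/(2k^2)}\le1+\frac1{k^2}\qquad(k\ge1).\tag{3}$$

Indeed, the $2j$-th moment of $\langle\boldsymbol\xi,\mathbf x\rangle$ equals $(2j-1)!!\prod_{i=1}^j\frac d{d+2i}$, which is at most the corresponding standard Gaussian moment.

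## III. Main Results

### A. Splittable Sequences and Shells of Weights

As in [5], call $y^T$ *splittable* if some $\mathbf w$ satisfies $y_t\langle\mathbf w,\mathbf x_t\rangle>0$ for all $t$, and let $\mathcal{SP}$ be the set of these sequences. We say that the features are in *general position* if any $d$ or fewer of them are linearly independent. This holds for Lebesgue almost all $\mathbf x^T$, and almost surely for independent uniform features on the sphere.

**Lemma 1** (Cover [3])**.** *For $T\ge d\ge2$ and features in general position,*

$$2M\le|\mathcal{SP}|=2\sum_{i=0}^{d-1}\binom{T-1}i\le2e^{d-1}M.$$

*Proof.* Splittable sequences correspond to the regions cut out by the hyperplanes $\mathbf x_t^\perp$. The last hyperplane adds one region for each region that the others cut out on it. Thus the count satisfies $n(T,d)=n(T-1,d)+n(T-1,d-1)$ with $n(1,d)=n(T,1)=2$, which gives the formula. The inequalities follow from $(n/m)^m\le\sum_{i\le m}\binom ni\le(en/m)^m$ for $1\le m\le n$. □

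*a) Lower Bound:* This half of the argument is the same as in [5].

**Lemma 2.** *In the setting of Lemma 1, if $p(-\infty)=0$ and $p(\infty)=1$, then $r_T^*(\mathbf x^T)\ge\log M+\log2$.*

*Proof.* If $\mathbf w$ splits $y^T$, then $P(y^T|s\mathbf w)\to1$ as $s\to\infty$. Hence $S_T\ge|\mathcal{SP}|\ge2M$. □

*b) Upper Bound for the Logistic Function:* We now come to the main theorem.

**Theorem 1.** *Let $p(z)=(1+e^{-z})^{-1}$, let $T\ge d\ge3$, and let the features be independent and uniform on the unit sphere of $\mathbb R^d$. With probability at least $1-1/T$,*

$$(d-1)\log\frac{T-1}{d-1}+\log2\ \le\ r_T^*(\mathbf x^T)\ \le\ (d-1)\log\frac{T-1}{d-1}+Cd.$$

*The same bounds hold for $\bar r_T^*$.*

The proof rests on a scalar inequality. Define

$$\psi(z)=\log(1+e^z),\qquad D(a,b)=\psi(b)-\psi(a)-\psi'(a)(b-a),\qquad g_k(z)=\frac{100}{k^2}\,e^{-|z|/2}.$$

Note that $\psi''(z)=e^z/(1+e^z)^2$ is even and at most $e^{-|z|}$.

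**Lemma 3.** *Let $k\ge1$ be an integer and let $s\ge1$, with $s\le1+6/k$ if $k\ge2$. Let $\beta$ be a symmetric random variable with $\mathbf E\cosh\beta\le1+k^{-2}$. Then, for every real $z$,*

$$\mathbf E\,D(sz,z+\beta)\le\mathbf E\,g_k(z+\beta).$$

*Proof.* Since $\mathbf E\beta=0$, the left side equals $D(sz,z)+\mathbf E[\psi(z+\beta)-\psi(z)]$. By Taylor's formula, the first term is

$$\int_0^{(s-1)|z|}\tau\,\psi''(|z|+\tau)\,d\tau\le e^{-|z|}\min\Big\{1,\frac{(s-1)^2z^2}2\Big\}\le\frac{1+18z^2}{k^2}\,e^{-|z|}.$$

The second term is at most $k^{-2}e^{-|z|}$, by the symmetry of $\beta$ and

$$\psi(z+\beta)+\psi(z-\beta)-2\psi(z)=\log\big(1+2(\cosh\beta-1)\psi''(z)\big)\le2(\cosh\beta-1)e^{-|z|}.$$

The two terms total at most $41k^{-2}e^{-|z|/2}$, because $z^2e^{-|z|/2}\le16/e^2$. On the other hand, $\mathbf E\beta^2\le2(\mathbf E\cosh\beta-1)\le2$, so Jensen's inequality gives

$$\mathbf E\,g_k(z+\beta)\ge100k^{-2}e^{-(|z|+\sqrt2)/2}\ge41k^{-2}e^{-|z|/2}.\qquad\square$$

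*Proof of Theorem 1.* We may assume general position. The lower bound is Lemma 2.

*Step 1: the best weight.* Let $y^T$ be non-splittable. Then every unit vector $\mathbf u$ has $\min_ty_t\langle\mathbf u,\mathbf x_t\rangle<0$. Otherwise, since the features orthogonal to $\mathbf u$ are linearly independent, a small perturbation of $\mathbf u$ would split $y^T$. By compactness this minimum is bounded away from zero, so $P(y^T|\mathbf w)\to0$ as $\|\mathbf w\|\to\infty$. Hence $P^*(y^T)$ is attained at some $\mathbf w^*$.

We have $\log P(y^T|\mathbf w)=\sum_t\big[\frac{1+y_t}2\langle\mathbf w,\mathbf x_t\rangle-\psi(\langle\mathbf w,\mathbf x_t\rangle)\big]$. The gradient vanishes at $\mathbf w^*$, that is, $\sum_t\frac{1+y_t}2\mathbf x_t=\sum_t\psi'(\langle\mathbf w^*,\mathbf x_t\rangle)\mathbf x_t$. Therefore, for every $\mathbf v\in\mathbb R^d$,

$$\log P^*(y^T)=\log P(y^T|\mathbf v)+\sum_tD\big(\langle\mathbf w^*,\mathbf x_t\rangle,\langle\mathbf v,\mathbf x_t\rangle\big).\tag{4}$$

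*Step 2: shells.* Put $\rho_0=\infty$ and, for $1\le k\le T$,

$$\rho_k=\frac T{k^2\sqrt d},\qquad A_k=\Big\{\mathbf v:\ \big|\|\mathbf v\|-\rho_k\big|\le\frac{\sqrt d}k\Big\},\qquad W_k(\mathbf v)=\prod_te^{g_k(\langle\mathbf v,\mathbf x_t\rangle)}.\tag{5}$$

Write $\operatorname{avg}$ for the average over $A_k$ with respect to volume. Let $N_k$ be the volume of $A_k$ divided by that of a ball of radius $\sqrt d/k$. Then

$$N_k=\Big(\frac T{dk}+1\Big)^d-\Big(\frac T{dk}-1\Big)_+^d\le2d\Big(\frac T{dk}+1\Big)^{d-1}.\tag{6}$$

Suppose that $\rho_k\le\|\mathbf w^*\|<\rho_{k-1}$, and write $\mathbf w^*=s\mathbf w_0$ with $\|\mathbf w_0\|=\rho_k$ and $s\ge1$. If $k\ge2$, then $s\le k^2/(k-1)^2\le1+6/k$. In (4) take $\mathbf v=\mathbf w_0+\boldsymbol\xi/k$, with $\boldsymbol\xi$ as in (3), and average over $\boldsymbol\xi$. Lemma 3 applies to each term, with $z=\langle\mathbf w_0,\mathbf x_t\rangle$ and $\beta=\langle\boldsymbol\xi,\mathbf x_t\rangle/k$, and yields

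$$\log P^*(y^T)\le\mathbf E_{\boldsymbol\xi}\log\big[P(y^T|\mathbf v)W_k(\mathbf v)\big].\tag{7}$$

Here $\mathbf v$ is uniform in a ball of radius $\sqrt d/k$ contained in $A_k$. Applying Jensen's inequality and enlarging this ball to $A_k$, we get

$$P^*(y^T)\le N_k\operatorname{avg}_{\mathbf v}\big[P(y^T|\mathbf v)W_k(\mathbf v)\big].\tag{8}$$

Now sum (8) over the sequences of the $k$-th shell, using $\sum_{y^T}P(y^T|\mathbf v)=1$. The non-splittable sequences that belong to no shell have $\|\mathbf w^*\|\le1/T$. They satisfy $P^*(y^T)\le e\,2^{-T}$, because $p(z)\le e^{|z|}/2$. Altogether,

$$S_T\le|\mathcal{SP}|+e+\sum_{k=1}^TN_kZ_k,\qquad Z_k:=\operatorname{avg}_{\mathbf v}W_k(\mathbf v).\tag{9}$$

*Step 3: the mean.* Fix $k$. For $\mathbf v\in A_k$ let $f_{\mathbf v}(\mathbf x)=e^{g_k(\langle\mathbf v,\mathbf x\rangle)}-1$. Since $0\le g_k\le100$, we have $0\le f_{\mathbf v}(\mathbf x)\le Ck^{-2}e^{-|\langle\mathbf v,\mathbf x\rangle|/2}$. Also $\sqrt d+\|\mathbf v\|\ge\rho_k$. By (2) and the independence of the features,

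$$m_{\mathbf v}:=\mathbf Ef_{\mathbf v}(\mathbf x)\le\frac{C\sqrt d}{k^2\rho_k}=\frac{Cd}T,\qquad\mathbf EZ_k=\operatorname{avg}_{\mathbf v}(1+m_{\mathbf v})^T\le e^{Cd}.\tag{10}$$

By (6),

$$\sum_{k=1}^TN_k\le d\,2^d\Big(T+\Big(\frac Td\Big)^{d-1}\sum_{k=1}^T\frac1{k^{d-1}}\Big).\tag{11}$$

For $d\ge3$ the last sum is below $2$. As $T\le dM$, the right side is at most $e^{Cd}M$. Lemma 1 and (9) now give $\mathbf ES_T\le e^{Cd}M$, and so $\bar r_T^*\le\log\mathbf ES_T\le\log M+Cd$.

*Step 4: high probability.* For $\mathbf v,\mathbf v'\in A_k$ let $q_{\mathbf v\mathbf v'}=\mathbf E[f_{\mathbf v}(\mathbf x)f_{\mathbf v'}(\mathbf x)]$. Then $0\le q_{\mathbf v\mathbf v'}\le Cm_{\mathbf v}\le Cd/T$, and

$$\operatorname{Cov}\big(W_k(\mathbf v),W_k(\mathbf v')\big)\le(1+m_{\mathbf v}+m_{\mathbf v'}+q_{\mathbf v\mathbf v'})^T-(1+m_{\mathbf v}+m_{\mathbf v'})^T\le Te^{Cd}q_{\mathbf v\mathbf v'}.$$

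By rotation invariance, $\operatorname{avg}_{\mathbf v}f_{\mathbf v}(\mathbf x)$ is the same for all unit vectors $\mathbf x$. Hence

$$\operatorname{avg}_{\mathbf v,\mathbf v'}q_{\mathbf v\mathbf v'}=(\operatorname{avg}_{\mathbf v}m_{\mathbf v})^2\le(Cd/T)^2,$$

and so $\operatorname{Var}Z_k\le e^{Cd}/T$. By the triangle inequality in $L^2$, the sum $\sum_kN_kZ_k$ has standard deviation at most $e^{Cd}M/\sqrt T$. Its mean is at most $e^{Cd}M$. By Chebyshev's inequality it exceeds $2e^{Cd}M$ with probability at most $1/T$, and (9) finishes the proof. □

The remainder $Cd$ has the optimal order. Indeed, Lemma 1 shows that, as $T\to\infty$,

$$\log\frac{|\mathcal{SP}|}M\to\log\frac{2(d-1)^{d-1}}{(d-1)!}=d-O(\log d).$$

Thus the $O(1)$ in (1) must depend on $d$. Theorem 1 also gives $\bar r_T^*\sim(d-1)\log(T/d)$ whenever $T/d\to\infty$, whether or not $d$ is fixed.

### B. An Upper Bound for Monotone Experts

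For the logistic function, the following upper bound is [2, Lemma 2.2].

**Theorem 2.** *For every nondecreasing $p:\mathbb R\to[0,1]$ and all features,*

$$r_T^*(\mathbf x^T)\le\log\sum_{i=0}^d\binom Ti\le2d\log T+1.$$

*If also $p(-\infty)=0$, $p(\infty)=1$ and $T\ge d\ge2$, then $r_T^*(\mathbf x^T)\ge(d-1)\log\frac{T-1}{d-1}+\log2$ for almost all $\mathbf x^T$.*

*Proof.* Let $U_1,\dots,U_T$ be independent and uniform on $[0,1]$. Set $Y_t(\mathbf w)=1$ if $U_t<p(\langle\mathbf w,\mathbf x_t\rangle)$, and $Y_t(\mathbf w)=-1$ otherwise. Let $\mathcal Y=\{Y^T(\mathbf w):\mathbf w\in\mathbb R^d\}$. For every $\mathbf w$,

$$P(y^T|\mathbf w)=\Pr[Y^T(\mathbf w)=y^T]\le\Pr[y^T\in\mathcal Y].$$

Hence $S_T\le\mathbf E|\mathcal Y|$.

Fix the $U_t$ and choose one weight for each element of $\mathcal Y$. By monotonicity there are thresholds $\theta_t$ such that $Y_t(\mathbf w)(\langle\mathbf w,\mathbf x_t\rangle-\theta_t)>0$ for all $t$ and all of these finitely many weights. The chosen weights therefore lie in distinct regions of an arrangement of at most $T$ affine hyperplanes in $\mathbb R^d$. Such an arrangement has at most $\sum_{i\le d}\binom Ti$ regions, by the recursion of Lemma 1 with initial values $n(0,d)=n(T,0)=1$ (see also [11, Section 6.1]). This number equals $2$ for $T=1$ and is at most $(T+1)^d\le T^{2d}$ for $T\ge2$.

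The lower bound is Lemma 2. □

Some assumption beyond monotonicity is needed for the lower bound, since a constant $p$ has zero regret.

### C. Logistic Regression: The Exceptional Case $d=2$

The last result is not used above. It shows that Theorem 1 covers every dimension $d\ge2$ in which (1) is true. For $d=1$ the expression in (1) is undefined.

**Theorem 3.** *For the logistic function and independent uniform features on the unit circle,*

$$\bar r_T^*=\log T+\log\log T+O(1).$$

*Moreover, $\Pr[r_T^*(\mathbf x^T)\le\log T+K]\to0$ for every constant $K$.*

*Proof.* Inequalities (9)–(11) remain valid for $d=2$ and give $\mathbf ES_T=O(T\log T)$. By Jensen's and Markov's inequalities, it suffices to prove that

$$\mathbf E[1/S_T]=O\big(1/(T\log T)\big).\tag{12}$$

Let $\mathcal W$ be a set of $n$ weights. Then $n\le\sum_{y^T}\sqrt{P^*(y^T)}\sum_{\mathbf w\in\mathcal W}\sqrt{P(y^T|\mathbf w)}$, so the Cauchy–Schwarz inequality gives

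$$n^2\le S_T\sum_{\mathbf w,\mathbf w'\in\mathcal W}\ \sum_{y^T}\sqrt{P(y^T|\mathbf w)P(y^T|\mathbf w')}.$$

The inner sum factors over $t$. Since $\sqrt{ab}+\sqrt{(1-a)(1-b)}\le1-(a-b)^2/2$ for $a,b\in[0,1]$, we obtain

$$\mathbf E[1/S_T]\le\frac1{n^2}\sum_{\mathbf w,\mathbf w'\in\mathcal W}e^{-T\Delta(\mathbf w,\mathbf w')/2},\qquad\Delta(\mathbf w,\mathbf w'):=\mathbf E\big(p(\langle\mathbf w,\mathbf x\rangle)-p(\langle\mathbf w',\mathbf x\rangle)\big)^2.\tag{13}$$

Take for $\mathcal W$ the points with norm $T/k^2$ and polar angle $jk/T$, for integers $T^{1/4}\le k\le T^{1/2}$ and $1\le j\le T/k$. Then $n=\Theta(T\log T)$.

Let $\mathbf w,\mathbf w'$ have indices $(k,j),(k',j')$ with $k\ge k'$. Their norms satisfy $1\le r\le r'$, and the angle $\varphi$ between them lies in $[0,1]$. Write $\mathbf w'-\mathbf w=a\mathbf w+b\mathbf u$, where $\mathbf u$ is a unit vector orthogonal to $\mathbf w$. Then

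$$|a|+|b|\ge\frac{r'}r-1\ge\frac{k-k'}k,\qquad|b|=r'\sin\varphi\ge\frac{r\varphi}2=\frac{|j-j'k'/k|}{2k}.$$

With probability at least $1/(8\pi r)$, we have $\frac14\le\langle\mathbf w,\mathbf x\rangle\le\frac12$ and $ab\langle\mathbf u,\mathbf x\rangle\ge0$. On this event $|\langle\mathbf u,\mathbf x\rangle|\ge\sqrt3/2$, and so $|\langle\mathbf w'-\mathbf w,\mathbf x\rangle|\ge(|a|+|b|)/4$. The function $p$ is increasing, with derivative bounded away from zero on $[-1,2]$. Consequently,

$$T\Delta(\mathbf w,\mathbf w')\ge ck^2\min\{1,(|a|+|b|)^2\}\ge c\min\big\{\sqrt T,\ (k-k')^2+(j-j'k'/k)^2\big\}.$$

For fixed $(k',j')$, the sum of $e^{-T\Delta/2}$ over all $(k,j)$ with $k\ge k'$ is therefore at most $C+ne^{-c\sqrt T}=O(1)$. By symmetry the right side of (13) is $O(1/n)$, which proves (12). □
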